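# Hub and Sequential Heuristics for Wafer-to-Wafer Integration with Random Defects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wafer-to-wafer integration, $m$ lots of $n$ binary vectors of length $p$ must be arranged into $n$ stacks so as to minimize the number of bad positions. We ask how the hub and sequential heuristics for this problem compare with the optimum on random wafers. Dies fail independently, at a rate that depends on the lot. The rates and $m$ are fixed, and $n\to\infty$ with $\ln n=O(p)$. We express the optimal value and the value of the sequential heuristic through finite problems with information constraints. The sequential heuristic turns out to be asymptotically a 2-approximation, for every $m$ and every order of the lots, and this constant is best possible. The corresponding ratio of the heaviest-hub and multi-hub heuristics is $\Theta(m/\ln m)$. When $\ln n=o(p)$, we obtain closed formulas for the gain over blind stacking. We show that it is then best to process the lots by nonincreasing defect rate, and we find the sharp lower bound, in terms of the blind yield, on the share of the optimal gain that this order collects. The share exceeds 93% whenever the blind yield is at least one half.

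**Key words.** multi-dimensional assignment; average-case analysis; mutual information; wafer-to-wafer integration

**AMS subject classifications.** 90C27, 90C59, 60C05

## 1. Introduction

### 1.1. Problem statement

An instance of the *wafer-to-wafer integration problem* (WWI-$m$) consists of $m\ge2$ *lots* $V_1,\dots,V_m$. Each lot is a family of $n$ vectors in $\{0,1\}^p$, called *wafers*, in which a 1 marks a defective die. A *stack* $a$ contains one wafer of each lot, and its cost $c(a)$ is the number of ones in the component-wise maximum, or *join*, of these wafers. An *assignment* $A$ is a partition of the wafers into $n$ stacks. We seek the minimum $c^{OPT}$ of $c(A)=\sum_{a\in A}c(a)$.

Dokka, Crama and Spieksma [8] study two families of heuristics based on bipartite matching. *Hub* heuristics match every lot with one distinguished lot, while *sequential* heuristics add the lots one at a time. For monotone submodular costs, of which WWI is a special case, the heaviest-hub, multi-hub and sequential heuristics all have worst-case ratio exactly $m/2$. That analysis does not say which family is preferable on typical wafers. We therefore ask:

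*When defects occur at random, how close do these heuristics come to the optimum, and in which order should the lots be processed?*

In our model, every die of lot $i$ is defective with probability $\theta_i\in(0,1)$, independently of all other dies. We keep $m$ and the rates $\theta_i$ fixed, and let $n\to\infty$ with $p=p(n)$ and $\ln n=O(p)$. Write
$$q_i=1-\theta_i,\qquad Y=q_1\cdots q_m,\qquad L=\ln n,\qquad R=L/p .$$
Stacking the wafers without inspecting them has expected cost $np(1-Y)$. We call $Y$ the *blind yield*, and $np(1-Y)-c(A)$ the *gain* of $A$.

### 1.2. Wafer-to-wafer integration and related work

Reda, Smith and Smith [17] introduced an iterative matching heuristic and found it effective in experiments. Further studies of the yield, by modeling and simulation, include [19, 20]. As reported in [8], Singh [18] obtained good results by ordering the lots by nonincreasing weight. On the worst-case side, Bougeret, Duvillié and Giroudeau [6] exclude any constant ratio for unbounded $m$ under the Unique Games Conjecture. We know of no earlier asymptotic comparison of these heuristics with the optimum on random wafers.

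Random multi-dimensional assignment has been studied with independent costs [12] and with decomposable costs [11]. Wang and Hu [21] use information quantities to describe when a planted multi-way matching can be recovered. Nothing is planted in our instances.

Some of our formulas have relatives elsewhere. For two lots, our limit problem is an information-constrained transport problem in the sense of [3]. The concave majorant in Theorem 2.4 is familiar from generalized random energy models, including nonhierarchical ones [5], and a similar gap between greedy and optimal values appears in [1]. The limit $2\sqrt2/3$ of the bound in Theorem 2.5 is also the ratio reached by an incremental algorithm for large Gaussian submatrices [13]. In the proofs we use Frieze's idea [10] of turning a small probability bound into a typical one by concentration, and the disjointness argument of Erdős and Tetali [9].

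### 1.3. Contents of the paper

Section 2 defines the limit problems and the heuristics, and states the results. Section 3 establishes the limit values. Section 4 derives the approximation ratios, and Section 5 treats the gain.

## 2. Problem formulation, heuristics and results

### 2.1. Problem formulation

We write $D$ for relative entropy, $I$ for mutual information and $\mathsf H$ for entropy, all in nats; $\mathsf H(t)$ is the entropy of the Bernoulli law $\mathrm{Ber}(t)$. We freely use the chain rule, convexity, data processing and Pinsker's inequality [7]. Distances between laws are taken in the maximum norm.

Let $P=\bigotimes_i\mathrm{Ber}(\theta_i)$. For a law $Q$ on $\{0,1\}^m$ and $S\subseteq[m]=\{1,\dots,m\}$, let $Q_S$ be its marginal on $S$. Call $Q$ *admissible* if
$$D(Q_S\|P_S)\le(|S|-1)R\qquad\text{for every nonempty }S\subseteq[m]. \tag{2.1}$$
For singletons, this says that $Q_i=\mathrm{Ber}(\theta_i)$. Define
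$$\Phi=\min\{1-Q(\mathbf 0): Q\text{ admissible}\}.$$

For two lots with rates $y$ and $\theta$, this becomes
$$F(y,\theta)=\min\{\Pr(U\vee X=1):\ U\sim\mathrm{Ber}(y),\ X\sim\mathrm{Ber}(\theta),\ I(U;X)\le R\}.$$
A coupling of $U$ and $X$ is determined by $\Pr(U\vee X=1)$, and its information increases as this probability decreases from its value under independence. Hence the minimizer is unique. Either it has $I(U;X)=R$, in which case we call the pair $(y,\theta)$ *tight*, or it is nested and $F(y,\theta)=\max(y,\theta)$. Finally, put
$$y_1=\theta_1,\qquad y_k=F(y_{k-1},\theta_k)\quad(2\le k\le m).$$

### 2.2. Heuristics

The following heuristics are those of [8].

- The **single-hub heuristic** with hub $V_h$ computes a minimum-cost matching $M_{hi}$ between $V_h$ and each other lot $V_i$. It stacks every wafer of $V_h$ with its $m-1$ partners.
- The **heaviest-hub heuristic** uses a lot with the most defects as its hub. The **multi-hub heuristic** tries all hubs and keeps the best result.
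- The **sequential heuristic** starts from $A_1=V_1$. It obtains $A_{k+1}$ from a minimum-cost matching between the partial stacks of $A_k$ and the wafers of $V_{k+1}$.

Ties are broken by any fixed rule that sees only the two families being matched. We call the sequential heuristic *sorted* when $\theta_1\ge\dots\ge\theta_m$.

"With high probability" (whp) means with probability tending to 1, and all $o(\cdot)$ terms are deterministic. Our results hold whp for the finitely many orders and hubs simultaneously, so these may be chosen after inspecting the lots. In particular, sorting by the observed numbers of defects whp sorts the rates.

### 2.3. Overview of results

All theorems refer to the model of Subsection 1.1. The first one gives the limit values.

**Theorem 2.1.** *With high probability:*

(a) $c^{OPT}/(np)=\Phi+o(\sqrt R)$.

(b) *The sequential heuristic satisfies* $c(A_m)/(np)=y_m+o(\sqrt R)$.

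(c) *If $(\theta_h,\theta_i)$ is tight for all $i\ne h$, then the solution with hub $V_h$ has cost $np$ times*
$$1-q_h\prod_{i\ne h}\frac{1-F(\theta_h,\theta_i)}{q_h}+o(\sqrt R).$$

We prove this in Section 3. The next two theorems, proved in Section 4, separate the two families.

**Theorem 2.2.** *For all $m$, all rates, all $R>0$ and every order of the lots,*
$$1-y_m\ge(1-\Phi)^2 .$$
*Hence the sequential heuristic whp has cost at most $(2-\Phi+o(1))\,c^{OPT}$. Conversely, for all $z\in(0,1)$ and $\varepsilon>0$, there are $m$, $R$ and an ordered list of rates with $\Phi=z$ and $y_m\ge 2z-z^2-\varepsilon$.*

**Theorem 2.3.** *The heaviest-hub and multi-hub heuristics whp have cost at most $(2+4m/\ln m+o(1))\,c^{OPT}$. For every sufficiently large $m$, there are rates and a function $p(n)$ for which every single-hub solution whp has cost at least $\frac{m}{3\ln m}\,c^{OPT}$.*

The extremal examples for these two theorems have $n$ exponential in $p$. When $\ln n=o(p)$, all assignments have cost ratio $1+o(1)$, and the informative measure is the gain. Set
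$$v_i=\frac{\theta_i}{q_i},\qquad f_k=\prod_{i\le k}(1+v_i)-1-\sum_{i\le k}v_i,\qquad d_k=f_k-f_{k-1}=v_k\Big(\prod_{i<k}(1+v_i)-1\Big).$$
Let $\bar d_k$ be the slope on $[k-1,k]$ of the least concave majorant of the points $(1,f_1),\dots,(m,f_m)$.

**Theorem 2.4.** *Suppose that $\ln n=o(p)$. The gains of the single-hub heuristic, the sequential heuristic and the optimum are whp $(\Gamma+o(1))\,nY\sqrt{2p\ln n}$, where $\Gamma$ is, respectively,*
$$\Gamma^{hub}=\sum_{i\ne h}\sqrt{v_hv_i},\qquad \Gamma^{seq}=\sum_{k=2}^m\sqrt{d_k},\qquad \Gamma^{OPT}=\sum_{k=2}^m\sqrt{\bar d_k}.$$
*In the last formula, the lots are numbered by nonincreasing rate.*

We call $\Gamma/\Gamma^{OPT}$ the *share* of a heuristic. With $\lambda=\ln(1/Y)$ and $w=\sqrt{1/Y-1}$, define
$$\alpha(Y)=\frac{2(w-\arctan w)}{\sqrt{\lambda(w^2-\lambda)}}.$$

**Theorem 2.5.** *Suppose that $\ln n=o(p)$.*

(a) *The sorted order maximizes $\Gamma^{seq}$, and its share is at least $\alpha(Y)$. For no value of $Y$ does a larger bound hold for all $m$ and all rates.*

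(b) *In an arbitrary order, the share of the sequential heuristic is at least $1/\sqrt{m-1}$. This bound is best possible for every $m$.*

(c) *When all rates are equal, the share of every hub heuristic is at most $\sqrt{2/m}$.*

We prove Theorems 2.4 and 2.5 in Section 5. The function $\alpha$ is nondecreasing, and it falls slowly as the blind yield drops:

| $Y$ | $\to1$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|---|
| $\alpha(Y)$ | $2\sqrt2/3=0.942\ldots$ | $0.930\ldots$ | $0.891\ldots$ | $0.813\ldots$ |

**Example 1.** Take four lots with defect rate $0.2$. Then $\Gamma^{hub}=0.75$, $\Gamma^{seq}\approx1.113$ and $\Gamma^{OPT}\approx1.151$. Both heuristics solve three matching problems, but their shares are about 65% and 97%.

## 3. Proofs of the limit values

### 3.1. Preliminary results

An *$S$-tuple* $a$ consists of one wafer from each lot in $S$. Its *type* $\tau_a$ is the empirical law of its $p$ columns on $\{0,1\}^S$. We put $K(a)=pD(\tau_a\|P_S)$, and write $a_T$ for the subtuple on $T\subseteq S$.

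The first lemma is a weak form of a known bound [2].

**Lemma 3.1.** *Let $\tau$ be the empirical law of $r$ independent samples from a law $\pi$ supported on $b$ points. For $0<\varepsilon<1$,*
$$\mathbb E\,e^{(1-\varepsilon)rD(\tau\|\pi)}\le(2/\varepsilon)^{b-1}.$$

*Proof.* For $b=2$, integrate the Chernoff bound $\Pr(rD\ge t)\le2e^{-t}$. For larger $b$, the chain rule splits $rD$ into a binary term for the first point and a term of the same form for the remaining samples. Condition on the number of the latter and use induction. □

Take $\varepsilon=1/L$. If $K$ is such a quantity $rD$, or a sum of two independent ones, then
$$\Pr(K\ge t)\le L^{O(1)}e^{-t}\qquad\text{for }t=O(L). \tag{3.1}$$

This has two consequences. First, whp every tuple has $K(a)\le(m+1)L$. By Pinsker's inequality, every $[k]$-tuple then satisfies
$$c(a)/p=1-q_1\cdots q_k+O(\sqrt R). \tag{3.2}$$
The limit values in Theorem 2.1 obey the same estimate, again by Pinsker's inequality. Thus any $o(n)$ stacks affect our formulas by only $o(\sqrt R)$.

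Second, the expected number of $S$-tuples with $K(a)>(|S|-1)L+\sqrt L$ is at most $nL^{O(1)}e^{-\sqrt L}=o(n)$. Call a tuple *ordinary* if
$$K(a_S)\le(|S|-1)L+\sqrt L\qquad\text{for all its nonempty subtuples }a_S. \tag{3.3}$$
Then whp, in every assignment of any of the lots, all but $o(n)$ stacks are ordinary.

**Lemma 3.2.** *Let $\pi$ be a product of at most $m$ Bernoulli laws, with parameters in a fixed compact subset of $(0,1)$.*

(a) *If $D(Q\|\pi)=O(R)$ and $\|Q'-Q\|=o(\sqrt R)$, then $D(Q'\|\pi)=D(Q\|\pi)+o(R)$.*

(b) *If $D(\tau_S\|\pi_S)\le(|S|-1)R+o(R)$ for all nonempty $S$, then $\tau$ is within $o(\sqrt R)$ of a law satisfying (2.1) with $\pi$ in place of $P$.*

*Proof.* (a) Pass to a subsequence along which $R$ converges. If the limit is positive, use uniform continuity. Otherwise, use $\|Q-\pi\|=O(\sqrt R)$ and the expansion
$$D(Q\|\pi)=\frac12\sum_x\frac{(Q(x)-\pi(x))^2}{\pi(x)}+O(\|Q-\pi\|^3). \tag{3.4}$$

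(b) The one-dimensional marginals of $\tau$ are correct up to $o(\sqrt R)$. Make them exact by flipping coordinates with probability $o(\sqrt R)$. By (a), the remaining constraints now hold up to a factor $1+\delta$, where $\delta=o(1)$. Mixing in $\pi$ with weight $\delta$ restores them by convexity, and moves the law by $O(\delta\sqrt R)$. □

The next lemma lets us work with slightly larger lots.

**Lemma 3.3.** *Let $Z$ be the optimal value of an instance with at most $m$ random lots and possibly one fixed lot. Fix $0<\gamma<1$, and enlarge each random lot to $N=\lceil n^{1+\gamma}\rceil$ wafers. Suppose that, with probability at least $1/n$, one can select $n$ wafers from each enlarged lot so that the optimal value is at most $t$. Then whp $Z\le t+3m\sqrt\gamma\,np\sqrt R$, uniformly over the fixed lot.*

*Proof.* A union bound over the selections gives, for large $n$,
$$\Pr(Z\le t)\ge n^{-1}\tbinom Nn^{-m}\ge n^{-2m\gamma n}.$$
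Flipping one die changes $Z$ by at most 1. McDiarmid's inequality [15] therefore gives $\Pr(|Z-\mathbb EZ|\ge u)\le2e^{-2u^2/(mnp)}$. For $u=m\sqrt{2\gamma}\,np\sqrt R$, this bound equals $2n^{-4m\gamma n}$, which is smaller than the preceding one. Hence $\mathbb EZ\le t+u$, and whp $Z\le t+2u$. □

### 3.2. The optimal value

*Proof of Theorem 2.1(a).* By Lemma 3.2(b), every ordinary stack costs at least $p(\Phi-o(\sqrt R))$. This proves the lower bound.

For the upper bound, let $Q$ attain $\Phi$. Call a stack *typical* if $\|\tau_a-Q\|\le L^{1/4}/\sqrt p$; this tolerance is $o(\sqrt R)$. Let $\ell_S$ be the likelihood ratio of $Q_S^{\otimes p}$ to $P_S^{\otimes p}$, and put $\ell=\ell_{[m]}$. The empirical law maximizes the likelihood, so Lemma 3.2(a) gives, for typical $a$,
$$\ell_S(a_S)\le e^{K(a_S)}\le n^{|S|-1+o(1)}. \tag{3.5}$$

Fix $\gamma$ and enlarge the lots to size $N$. Mark each typical stack $a$ independently with probability $4nN^{-m}\ell(a)$, which is less than 1 by (3.5). The expected number of marked stacks is $4n\,Q^{\otimes p}(\text{typical})$. By Chebyshev's inequality, this is $(4-o(1))n$.

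If two stacks $a,a'$ share exactly their wafers in $S$, then $\mathbb E[\ell(a')\mid a]=\ell_S(a_S)$. For $S\neq\emptyset$, the expected number of such marked pairs is therefore at most
$$N^{2m-|S|}\,(4nN^{-m})^2\,n^{|S|-1+o(1)}\le n^{1-\gamma|S|+o(1)}=o(n).$$
Delete one stack from each intersecting pair. We find that the maximum number $\nu$ of disjoint typical stacks has $\mathbb E\nu\ge2n$. Since $\nu\le N$, it follows that $\Pr(\nu\ge n)\ge n/N\geq 1/n$. Now apply Lemma 3.3 with $t=np(\Phi+o(\sqrt R))$, and recall that $\gamma$ is arbitrary. □

### 3.3. The sequential heuristic

The partial stacks of $A_k$ are not independent. If their joins were too much alike, they would compete for the same few wafers of the next lot. We exclude this by showing that each join is essentially the join of a subtuple that has used up its allowance in (3.3). Such subtuples are too rare to cluster.

**Lemma 3.4.** *For each $k$ there is a nonempty $S\subseteq[k]$, depending on $n$ but not on the wafers, such that whp all but $o(n)$ stacks $a\in A_k$ satisfy*
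$$\frac{c(a)}p=y_k+o(\sqrt R),\qquad \frac{c(a_S)}p=y_k+o(\sqrt R),\qquad K(a_S)\ge(|S|-1)L-o(L). \tag{3.6}$$

*Proof.* For $k=1$, take $S=\{1\}$ and use (3.3). Assume the statement for $k<m$, and call the stacks satisfying (3.6) *regular*.

Put $\theta=\theta_{k+1}$ and $\pi=\mathrm{Ber}(y_k)\otimes\mathrm{Ber}(\theta)$. Note that $\theta_1\le y_k\le1-Y$, so Lemma 3.2 applies to $\pi$. Let $Q$ attain $F(y_k,\theta)$, and let $I_0=D(Q\|\pi)\le R$.

For a regular stack $a$, let $u$ be the join of $a_S$. It differs from the join of $a$ in $o(p\sqrt R)$ positions. For a wafer $x$, let $\tau_{u,x}$ be the joint type of $u$ and $x$, and let $I(\tau_{u,x})$ be its mutual information. The chain rule and data processing give
$$K(a_S,x)\ge K(a_S)+pI(\tau_{u,x})\ge(|S|-1)L+pI(\tau_{u,x})-o(L). \tag{3.7}$$
Moreover, $I(\tau_{u,x})=D(\tau_{u,x}\|\pi)+o(R)$ whenever $c(x)/p=\theta+o(\sqrt R)$.

*Step 1: a lower bound.* Let $(a,x)\in A_{k+1}$ be ordinary, with $a$ regular. By (3.3) and (3.7), $I(\tau_{u,x})\le R+o(R)$. Lemma 3.2(b) then yields
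$$c(a,x)\ge c(u,x)\ge p\,(y_{k+1}-o(\sqrt R)). \tag{3.8}$$

*Step 2: every regular stack has many possible partners.* Let $\mu=\mathrm{Ber}(\theta)^{\otimes p}$, and define
$$B_a=\{x\in\{0,1\}^p:\|\tau_{u,x}-Q\|\le\eta\}.$$
Here $\eta=o(\sqrt R)$ is the sum of $L^{1/4}/\sqrt p$ and the error bound for $c(a_S)/p$ in (3.6).

If the entries of $x$ are drawn independently from $Q(\cdot\mid u_j)$, then $x\in B_a$ with probability $1-o(1)$. On $B_a$, the likelihood ratio of this law to $\mu$ is at most $\exp(pD(\tau_{u,x}\|\pi))=e^{pI_0+o(L)}$. Hence
$$\mu(B_a)\ge e^{-pI_0-o(L)}\ge n^{-1-o(1)}. \tag{3.9}$$

*Step 3: few wafers are wanted by many stacks.* By (3.7), there is $\delta=o(1)$ such that $x\in B_a$ implies $K(x)\le\delta L$ and
$$K(b,x)\ge(|S|-1)L+pI_0-\delta L \tag{3.10}$$
for $b=a_S$. Fix $0<\gamma<1$, and put $M=\lceil n^{1+\gamma/2}e^{-pI_0}\rceil\ge n^{\gamma/2}$. Call $x$ *crowded* if $K(x)\le\delta L$ and the lots contain $M$ disjoint $S$-tuples $b$ satisfying (3.10). A wafer that is not crowded lies in fewer than $M$ of the sets $B_a$.

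Fix $x$ with $K(x)\le\delta L$. The chain rule gives $K(b,x)=K(x)+K_0+K_1$. Here $K_0$ and $K_1$ are independent quantities of the form in Lemma 3.1, computed on the positions where $x$ is 0 and 1. By (3.1), the expected number $\Lambda$ of tuples satisfying (3.10) is at most $n^{1+o(1)}e^{-pI_0}\le M/e^2$.

Disjoint tuples are independent, so $x$ is crowded with probability at most $\Lambda^M/M!\le e^{-M}$. Average over $x\sim\mu$ and apply Markov's inequality. We conclude that whp the crowded wafers have $\mu$-measure at most $n^{-2}$.

*Step 4: an upper bound.* Condition on first $k$ lots for which this last event, (3.2) and the induction hypothesis hold. Draw $N=\lceil n^{1+\gamma}\rceil$ wafers from $\mu$.

For each regular $a$, the number of uncrowded wafers drawn from $B_a$ is binomial. By (3.9), its mean is at least $2M$. The Chernoff bound shows that whp all these numbers are at least $M$. By Hall's theorem, the regular stacks can then be given distinct partners $x\in B_a$. Each resulting stack costs $p(y_{k+1}+o(\sqrt R))$.

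Give the other $o(n)$ stacks arbitrary unused partners. By (3.2) and Hoeffding's inequality, whp all $nN$ possible pairs cost $p(y_{k+1}+O(\sqrt R))$. Apply Lemma 3.3, with the joins of $A_k$ as the fixed lot. As $\gamma$ is arbitrary, whp
$$c(A_{k+1})\le np\,(y_{k+1}+o(\sqrt R)). \tag{3.11}$$

*Step 5: updating $S$.* By (3.2), (3.8), (3.11) and Markov's inequality, all but $o(n)$ stacks of $A_{k+1}$ have both $c(a,x)/p$ and $c(u,x)/p$ equal to $y_{k+1}+o(\sqrt R)$. A law on $\{0,1\}^2$ is an affine function of its two marginals and the probability of the join. Hence these stacks, if ordinary, satisfy
$$\|\tau_{u,x}-Q\|=o(\sqrt R). \tag{3.12}$$

If $I_0=R$, then (3.7) shows that $S\cup\{k+1\}$ satisfies (3.6) at stage $k+1$. Otherwise $y_{k+1}=\max(y_k,\theta)$. In that case, keep $S$ if $y_{k+1}=y_k$, and replace it by $\{k+1\}$ if not. □

Together with (3.2), the case $k=m$ proves Theorem 2.1(b).

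### 3.4. Hub heuristics

*Proof of Theorem 2.1(c).* Each matching $M_{hi}$ is a run of the sequential heuristic on two lots. By (3.12) and tightness, the type $\tau$ of all but $o(n)$ stacks has the following property. For every $i\ne h$, its marginal $\tau_{hi}$ is within $o(\sqrt R)$ of the minimizer for $F(\theta_h,\theta_i)$, and so $I(\tau_{hi})=R+o(R)$.

Let $\tau^*(x)=\tau_h(x_h)\prod_{i\ne h}\tau(x_i\mid x_h)$. Then
$$D(\tau\|P)=D(\tau\|\tau^*)+\sum_{i\ne h}I(\tau_{hi})+\sum_iD(\tau_i\|P_i).$$
For an ordinary stack, the left side is at most $(m-1)R+o(R)$. Therefore $D(\tau\|\tau^*)=o(R)$, and $\tau(\mathbf 0)=\tau^*(\mathbf 0)+o(\sqrt R)$. This is the stated formula. □

## 4. Proofs of approximation ratios

By Lemma 3.2(b), the limit values are continuous in $R>0$. An example with a prescribed $R$ is therefore realized by $p=\lfloor L/R\rfloor$.

### 4.1. The sequential heuristic

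For $0\le y<1$ and $r\ge0$, define
$$\sigma_k(y,r)=\max\{\Pr(X=0\mid U=0):\ U\sim\mathrm{Ber}(y),\ X\sim\mathrm{Ber}(\theta_k),\ I(U;X)\le r\}.$$
Thus $1-F(y,\theta_k)=(1-y)\sigma_k(y,R)$. We use three properties.

1. The function $\sigma_k$ is positive, and it is concave and nondecreasing in $r$. This follows by mixing couplings.
2. It is nondecreasing in $y$. To see this, replace $U$ by $U\vee C$, where $C$ is an independent bit.
3. The product $(1-y)\sigma_k(y,r)$ is nonincreasing in $y$. Here replace $U$ by $U\wedge C$.

**Lemma 4.1.** $\prod_{k=1}^m\sigma_k(\Phi,R)\ge1-\Phi$.

*Proof.* The function $\psi_k(r)=-\ln\sigma_k(\Phi,r)$ is convex and nonincreasing. Choose $\beta_k\ge0$ such that $\psi_k(r)\ge\psi_k(R)+\beta_k(R-r)$ for all $r\ge0$. The statement does not depend on the numbering of the lots, so assume that $\beta_1\ge\dots\ge\beta_m$.

Let $(X_1,\dots,X_m)$ have an optimal admissible law $Q$. Put $U_0=0$, $U_k=X_1\vee\dots\vee X_k$ and $r_k=I(U_{k-1};X_k)$. By data processing and the chain rule,
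$$r_1+\dots+r_k\le D(Q_{[k]}\|P_{[k]})\le(k-1)R .$$
Summation by parts gives $\sum_k\beta_k(R-r_k)\ge0$. Since $\Pr(U_{k-1}=1)\le\Phi$, property 2 yields
$$-\ln(1-\Phi)=-\sum_k\ln\Pr(X_k=0\mid U_{k-1}=0)\ge\sum_k\psi_k(r_k)\ge\sum_k\psi_k(R).\qquad\square$$

Both bad examples below use one construction. For $\theta\le y$, the nested coupling of $\mathrm{Ber}(\theta)$ and $\mathrm{Ber}(y)$ has information
$$J(\theta,y)=\mathsf H(\theta)-y\mathsf H(\theta/y),$$
which decreases strictly in $y$. Let $U\sim\mathrm{Ber}(y)$, and let the variables $X_i\le U$ have rate $\theta$ and be independent given $U$. For a nonempty set $S$ of these variables, the left side of (2.1) is
$$|S|J-I(X_S;U)\le(|S|-1)J.$$
For $S$ together with $U$, it equals $|S|J$. This *common-cover law* is therefore admissible for $R=J(\theta,y)$, with or without $U$.

*Proof of Theorem 2.2.* Put $y_0=0$, and define $t_k$ by $1-t_k=(1-\Phi)\prod_{i\le k}\sigma_i(\Phi,R)$. Then $t_k\ge\Phi$. If $y_{k-1}\le t_{k-1}$, properties 3 and 2 give
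$$1-y_k=(1-y_{k-1})\sigma_k(y_{k-1},R)\ge(1-t_{k-1})\sigma_k(t_{k-1},R)\ge1-t_k .$$
So $y_m\le t_m$ by induction, and Lemma 4.1 gives $1-y_m\ge(1-\Phi)^2$. The bound on the cost follows from Theorem 2.1.

For the converse, take $m-1$ lots of rate $\theta<z$, followed by one lot of rate $z$. Let $R=J(\theta,z)$. The common-cover law shows that $\Phi=z$.

The increment $F(y,\theta)-y$ is nonincreasing in $y$, by property 2. It is positive for $\theta\le y<z$, because then $J(\theta,y)>R$. Hence $\lim_{m\to\infty}y_{m-1}\ge z$. By Pinsker's inequality,
$$1-y_m\le(1-y_{m-1})(1-z)+\sqrt{R/2}.$$
Since $R\le\mathsf H(\theta)$, it suffices to choose $\theta$ small and then $m$ large. □

### 4.2. Hub heuristics

*Proof of Theorem 2.3.* Let $V_1$ be the heaviest lot. Whp $\theta_1$ is the largest rate, and clearly $\theta_1\le\Phi$. The hub solution costs at most $c(V_1)+\sum_{i\ge2}(c(M_{1i})-c(V_1))$. By Theorem 2.1 for two lots, its cost divided by $np$ is whp at most
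$$\theta_1+\sum_{i\ge2}\big(F(\theta_1,\theta_i)-\theta_1\big)+o(1). \tag{4.1}$$

Put $s_i=F(\Phi,\theta_i)-\Phi=(1-\Phi)(1-\sigma_i(\Phi,R))$. Lemma 4.1 gives
$$\sum_is_i\le-(1-\Phi)\ln(1-\Phi)\le\Phi.$$
In the minimizer for $F(\Phi,\theta_i)$, we have $\Pr(U=1\mid X=1)=1-s_i/\theta_i$. Therefore
$$R\ge\theta_i\,D\big(\mathrm{Ber}(1-s_i/\theta_i)\,\|\,\mathrm{Ber}(\Phi)\big)\ge(\theta_i-s_i)\ln(1/\Phi)-\theta_i\ln2 .$$

On the other hand, $J(\theta_i,\theta_1)\le\theta_iC$, where $C=1+\ln(1/\theta_1)$. Mixing the nested and independent couplings gives $F(\theta_1,\theta_i)-\theta_1\le\max(0,\theta_i-R/C)$. Using $\theta_i\le\theta_1\le\Phi$ and $1+\ln t\le t$, we obtain
$$\theta_i-\frac RC\le\frac{s_i\ln(1/\Phi)+\theta_i\big(1+\ln(2\Phi/\theta_1)\big)}{C}\le s_i+\frac{2\Phi}{\ln(1/\Phi)} .$$
By (4.1), the ratio is at most $2+2m/\ln(1/\Phi)+o(1)$. This proves the upper bound when $\Phi\le m^{-1/2}$. Otherwise, the ratio is at most $1/\Phi+o(1)$, and $1/\Phi\le\sqrt m\le4m/\ln m$. The multi-hub heuristic does at least as well.

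For the lower bound, let all rates equal $\theta=1/m$, and take $R=J(\theta,2\theta)=\mathsf H(\theta)-2\theta\ln2$. The common-cover law gives $\Phi\le2/m$. Since $R<\mathsf H(\theta)$, the pair $(\theta,\theta)$ is tight.

Put $s=F(\theta,\theta)-\theta\le\theta$. In the minimizer, $\Pr(U\ne X)=2s$, so
$$2\theta\ln2=\mathsf H(X\mid U)\le\mathsf H(2s).$$
As $m\to\infty$, this gives $s\ge(\ln2-o(1))/(m\ln m)$. The value in Theorem 2.1(c) is then at least
$$1-(1-s)^m\ge(\ln2-o(1))/\ln m.$$
Divide by $2/m$, and note that $(\ln2)/2>1/3$. □

## 5. The gain for lots of subexponential size

Throughout this section, $R\to0$. Sets denoted by $T$ are subsets of $[m]$ with at least two elements, and $v_T=\prod_{i\in T}v_i$. Thus $f_k=\sum_{T\subseteq[k]}v_T$ and $d_k=\sum_{\max T=k}v_T$.

### 5.1. Closed formulas

*Proof of Theorem 2.4.* Put $\xi_i(x)=(\theta_i-x_i)/\sqrt{\theta_iq_i}$ and $\xi_T=\prod_{i\in T}\xi_i$. These products are orthonormal under $P$. A law with the correct one-dimensional marginals can be written as $Q=P\,(1+\sum_T\rho_T\xi_T)$, and every sufficiently small vector $\rho$ defines such a law.

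For $\rho=O(\sqrt R)$, we have by (3.4)
$$Q(\mathbf 0)=Y\Big(1+\sum_T\sqrt{v_T}\,\rho_T\Big),\qquad D(Q_S\|P_S)=\frac12\sum_{T\subseteq S}\rho_T^2+o(R).$$
Substitute $x_T=\rho_T^2/(2R)$. It follows that $1-\Phi=Y(1+\sqrt{2R}\,\Gamma^*+o(\sqrt R))$, where
$$\Gamma^*=\max\Big\{\sum_T\sqrt{v_Tx_T}:\ x\ge0,\ \sum_{T\subseteq S}x_T\le|S|-1\ \text{ for all }S\ne\emptyset\Big\}. \tag{5.1}$$

For two lots, the same computation shows that the pair is eventually tight and that, locally uniformly in $y$,
$$1-F(y,\theta_k)=(1-y)q_k\Big(1+\sqrt{2Rv_k\,y/(1-y)}+o(\sqrt R)\Big).$$
Also, $y_{k-1}/(1-y_{k-1})\to\prod_{i<k}(1+v_i)-1$. Theorem 2.1 now gives the formulas for $\Gamma^{hub}$ and $\Gamma^{seq}$.

It remains to evaluate (5.1) when $v_1\ge\dots\ge v_m$. Partition $\{2,\dots,m\}$ into *blocks* $(a,b]$, the maximal intervals on which $\bar d_k$ has a constant value $\bar d$. In a block,
$$f_{a+j}-f_a\le j\bar d\quad(0\le j\le b-a),\qquad\text{with equality for }j=b-a. \tag{5.2}$$

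Put $w_k=\sqrt{\bar d_k}$. Then $w_k$ is nonincreasing, and $\sum_kd_k/w_k=\sum_kw_k$. For feasible $x$,
$$\sum_T\sqrt{v_Tx_T}\le\frac12\sum_k\frac{d_k}{w_k}+\frac12\sum_kw_k\sum_{\max T=k}x_T\le\sum_kw_k .$$
The last step is summation by parts, using the constraints for $S=[k]$.

The vector $x_T=v_T/\bar d_{\max T}$ attains this bound, so we check that it is feasible. Fix $S$ and a block with $j=|S\cap(a,b]|\ge1$. Consider the sum of $v_T$ over those $T\subseteq S$ whose maximum lies in the block.

Moving the $j$ indices to $a+1,\dots,a+j$, in order, does not decrease any $v_i$. So the sum is at most $f_{a+j}-f_a\le j\bar d$. If the block contains $\min S$, move the indices to $a,\dots,a+j-1$ instead; the sum is then at most $(j-1)\bar d$. Since $\min S$ either equals 1 or lies in a block, adding over the blocks gives $\sum_{T\subseteq S}x_T\le|S|-1$. □

### 5.2. Preliminary results for the sorted order

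Let $g(t)=e^t-1$ and $G(t)=\int_0^tg=e^t-1-t$. Direct integration gives
$$\alpha(Y)=\frac{\int_0^\lambda\sqrt g}{\sqrt{\lambda G(\lambda)}}.$$

**Lemma 5.1.** *If $0\le a<b\le\lambda$, then $\int_a^b\sqrt g\ge\alpha(Y)\sqrt{(b-a)\int_a^bg}$.*

*Proof.* Normalize $g(\lambda x)$ and $g(a+(b-a)x)$ to increasing probability densities $g_0$ and $g_1$ on $[0,1]$. The ratio $g_1/g_0$ is nonincreasing, because the logarithmic derivatives satisfy
$$\frac{b-a}{1-e^{-a-(b-a)x}}\le\frac{b-a}{1-e^{-(b-a)x}}\le\frac\lambda{1-e^{-\lambda x}} .$$
Hence the densities meet at some level $C>0$, with $g_0\le g_1\le C$ to the left and $C\le g_1\le g_0$ to the right. On both sides,
$$\sqrt{g_1}-\sqrt{g_0}\ge\frac{g_1-g_0}{2\sqrt C}.$$
Integration gives $\int\sqrt{g_1}\ge\int\sqrt{g_0}=\alpha(Y)$. □

The case $a=0$ shows that $\alpha$ is nondecreasing in $Y$. The next lemma is where the order of the lots enters.

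**Lemma 5.2.** *Let $v_1\ge\dots\ge v_m$, and define $u_k\ge0$ by $G(u_k)=f_k$. Then $0=u_1<\dots<u_m\le\lambda$, and the increments $\omega_k=u_k-u_{k-1}$ are nonincreasing.*

*Proof.* We have $f_1=0$ and $d_k>0$. Also $f_m\le G(\lambda)$, since $\sum_iv_i\ge\sum_i\ln(1+v_i)=\lambda$. This proves the first assertion.

Fix $2\le k<m$. As $u_{k+1}$ increases with $v_{k+1}$, it suffices to prove $\omega_{k+1}\le\omega_k$ when $v_{k+1}=v_k=v$. Put $l=\ln(1+v)$ and $\kappa=v/l$, so that $1<\kappa<1+v$. For $0\le t\le2$, define
$$E=(1+v)^t\prod_{i<k}(1+v_i),\qquad\varphi(t)=E-1-\sum_{i<k}v_i-vt,\qquad u(t)=G^{-1}(\varphi(t)).$$
Then $u(0),u(1),u(2)$ are $u_{k-1},u_k,u_{k+1}$, and we show that $u$ is concave.

We have $\varphi'=l(E-\kappa)>0$ and $\varphi''=l^2E$. For $t>0$, differentiating $G(u)=\varphi$ twice shows that $u''\le0$ is equivalent to
$$2\sinh(u/2)\le(E-\kappa)/\sqrt E. \tag{5.3}$$

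Fix $t>0$. Since $v/\ln(1+v)$ increases with $v$, we have $0<\varphi\le E-1-\kappa\ln E$. For $1\le x\le\kappa$, define $\zeta(x)>0$ by $G(\zeta)=E-1-x\ln E$. Then $u\le\zeta(\kappa)$ and $\zeta(x)\le\zeta(1)=\ln E$. Using $\coth(\zeta/2)\ge2/\zeta$, we get
$$\frac{d}{dx}\,2\sinh\frac\zeta2=-\frac{\ln E}{2}\,e^{-\zeta/2}\coth\frac\zeta2\le-\frac1{\sqrt E}.$$
At $x=1$, we have $2\sinh(\zeta/2)=(E-1)/\sqrt E$. Integrating up to $x=\kappa$ proves (5.3). □

### 5.3. The share of the optimal gain

*Proof of Theorem 2.5.* (a) Consider consecutive lots whose values $v_i$ are $v$ and then $v'$. Let $W$ be the product of $1+v_i$ over the preceding lots, minus 1. The two corresponding terms $d_k$ are $vW$ and $v'(W+v+vW)$, where $d_1=0$.

Their sum is symmetric in $v$ and $v'$. Their product $vv'W(W+v+vW)$ is largest when the larger value comes first, and hence so is the sum of their square roots. An exchange of the two lots leaves all other terms unchanged. The sorted order is therefore optimal.

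Now assume that order, and write $\alpha=\alpha(Y)$. Note that $d_k=\int_{u_{k-1}}^{u_k}g$. Fix a block $(a,b]$ and an index $j$ with $a\le j<b$. By (5.2), $f_b-f_j\ge(b-j)\bar d$. Lemma 5.1 and two applications of the Cauchy–Schwarz inequality give
$$\sum_{k=j+1}^b\sqrt{\omega_kd_k}\ \ge\ \int_{u_j}^{u_b}\sqrt g\ \ge\ \alpha\sqrt{(u_b-u_j)(b-j)\bar d}\ \ge\ \alpha\sqrt{\bar d}\sum_{k=j+1}^b\sqrt{\omega_k}.$$
Thus all suffix sums of $\sqrt{\omega_k}\,(\sqrt{d_k}-\alpha\sqrt{\bar d})$ within the block are nonnegative. By Lemma 5.2, the factors $1/\sqrt{\omega_k}$ are nondecreasing. Summation by parts yields
$$\sum_{k=a+1}^b\sqrt{d_k}\ge\alpha(b-a)\sqrt{\bar d}.$$
Adding over the blocks proves $\Gamma^{seq}\ge\alpha\Gamma^{OPT}$.

For sharpness, fix $Y$ and take equal rates, so that $v=e^{\lambda/m}-1$. Then $d_k=v\,g((k-1)\lambda/m)$ is increasing in $k$, and there is a single block. As $m\to\infty$,
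$$\Gamma^{OPT}=\sqrt{(m-1)f_m}\sim\sqrt{mG(\lambda)},\qquad\Gamma^{seq}\sim\sqrt{m/\lambda}\int_0^\lambda\sqrt g .$$
The quotient tends to $\alpha(Y)$.

(b) In every order, $\Gamma^{seq}\ge\sqrt{f_m}$. The Cauchy–Schwarz inequality in (5.1) gives $\Gamma^{OPT}\le\sqrt{(m-1)f_m}$. For sharpness, fix $v_m$ and let $v_1=\dots=v_{m-1}=v\to0$. Then $\Gamma^{seq}\sim\sqrt{(m-1)vv_m}$, whereas the hub $V_m$ already achieves $(m-1)\sqrt{vv_m}$.

(c) For equal rates, $\Gamma^{hub}=(m-1)v$ and $\Gamma^{OPT}=\sqrt{(m-1)f_m}$. It remains to note that $f_m\ge\binom m2v^2$. □

## 6. Conclusions

On wafers with independent defects, the sequential heuristic has an asymptotic cost ratio bounded independently of $m$, while the hub heuristics do not. For lots of subexponential size, the order by nonincreasing defect rate is the best one, which gives a theoretical basis for the ordering used in [18]. These results concern fixed $m$ and fixed rates as $n\to\infty$, and we have not quantified the error at industrial lot sizes. We close with three questions.

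1. What is the supremum of $y_m/\Phi$ for the sorted order? Our example for the constant 2 processes the heaviest lot last.
2. Is the sorted order also the best one when $n$ is exponential in $p$?
3. Can an algorithm whose running time is a polynomial of degree independent of $m$ guarantee a share bounded away from $\alpha(Y)$ from above, for all $m$?

## References

[1] L. Addario-Berry and P. Maillard, *The algorithmic hardness threshold for continuous random energy models*, Mathematical Statistics and Learning, 2 (2019).

[2] R. Agrawal, *Finite-sample concentration of the multinomial in relative entropy*, IEEE Transactions on Information Theory, 66 (2020).

[3] Y. Bai, X. Wu, and A. Özgür, *Information constrained optimal transport: from Talagrand, to Marton, to Cover*, IEEE Transactions on Information Theory, 69 (2023).

[5] E. Bolthausen and N. Kistler, *On a nonhierarchical version of the generalized random energy model*, Annals of Applied Probability, 16 (2006).

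[6] M. Bougeret, G. Duvillié, and R. Giroudeau, *Approximability and exact resolution of the multidimensional binary vector assignment problem*, Journal of Combinatorial Optimization, 36 (2018), pp. 1059–1073.

[7] T. Cover and J. Thomas, *Elements of Information Theory*, second ed., Wiley, 2006.

[8] T. Dokka, Y. Crama, and F.C.R. Spieksma, *Approximation algorithms for multi-dimensional vector assignment problems*, preprint; journal version: *Multi-dimensional vector assignment problems*, Discrete Optimization, 14 (2014), pp. 111–125.

[9] P. Erdős and P. Tetali, *Representations of integers as the sum of k terms*, Random Structures and Algorithms, 1 (1990).

[10] A. Frieze, *On the independence number of random graphs*, Discrete Mathematics, 81 (1990).

[11] A. Frieze, W. Pegden, and T. Tkocz, *On random multi-dimensional assignment problems*, arXiv:1901.07167.

[12] A. Frieze and G. Sorkin, *Efficient algorithms for three-dimensional axial and planar random assignment problems*, Random Structures and Algorithms, 46 (2015), pp. 160–196.

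[13] D. Gamarnik and Q. Li, *Finding a large submatrix of a Gaussian random matrix*, arXiv:1602.08529.

[15] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989.

[17] S. Reda, G. Smith, and L. Smith, *Maximizing the functional yield of wafer-to-wafer 3-D integration*, IEEE Transactions on VLSI Systems, 17 (2009), pp. 1357–1362.

[18] E. Singh, *Wafer ordering heuristic for iterative wafer matching in W2W 3D-SIC's with diverse die yields*, 3D-Test Workshop, 2010.

[19] M. Taouil, S. Hamdioui, J. Verbree, and E. Marinissen, *On maximizing the compound yield for 3D wafer-to-wafer stacked ICs*, IEEE International Test Conference, 2010.

[20] J. Verbree, E. Marinissen, P. Roussel, and D. Velenis, *On the cost-effectiveness of matching repositories of pre-tested wafers for wafer-to-wafer 3D chip stacking*, IEEE European Test Symposium, 2010, pp. 36–41.

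[21] R. Wang and J. Hu, *Shared information governs multi-view planted matching*, arXiv:2611.32892.
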